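\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathfrak m}

\begin{document}

\title{Exact spectral laws for preconditioned Toeplitz and flipped Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the matrices $P^{-1}Y_nT$ and $P^{-1}T$, where $T$ is (block) Toeplitz, $P$ is a positive definite (block) Toeplitz preconditioner, and $Y_n$ is the exchange matrix. We prove that $n$ real numbers are the eigenvalues of $P^{-1}Y_nT$ for some real scalar Toeplitz $T$ and $P$ if and only if the multiplicities of $\lambda$ and $-\lambda$ never differ by more than two. We then compute, for every size, the joint spectral density when $(T,P)$ is distributed according to the Lebesgue measure divided by specific powers of two leading minors of $P$. For the resulting random ensembles we obtain three laws. If $T$ is Hermitian with $r\times r$ blocks, the bulk eigenvalues converge to a determinantal process whose kernel is, up to scaling, the Fourier transform of $1/(1+\xi^{2r})$; this family joins the semi-Poisson process ($r=1$) to the sine process ($r\to\infty$). If $T$ is real and non-symmetric, the signs of the eigenvalues of $P^{-1}Y_nT$, given their moduli, are distributed as in the Gaussian orthogonal ensemble. If $T$ is complex, the singular values are explicit functions of independent beta and uniform variables. In all results the preconditioner varies together with $T$; the case $P=I$ is not covered.
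\end{abstract}

\section{Introduction}
A matrix $T=[t_{i-j}]_{i,j=1}^n$ is called Toeplitz if the $t_k$ are numbers, and block Toeplitz if they are $r\times r$ matrices. Multiplying a Toeplitz matrix on the left by the exchange matrix
\[ Y_n=[\delta_{i+j,\,n+1}]_{i,j=1}^n \]
reverses its rows. The flipped matrix $Y_nT$ is a Hankel matrix, so it is symmetric even if $T$ is not.

Pestana and Wathen \cite{PW} used this fact to solve real non-symmetric Toeplitz systems by the minimal residual (MINRES) method. The method is normally combined with a positive definite circulant or Toeplitz preconditioner $P$ \cite{Pe,PW}, and its convergence is then governed by the eigenvalues of $P^{-1}Y_nT$. When $T$ is generated by a fixed function, the asymptotic distribution of these eigenvalues was studied in \cite{FFHMS,MP}. Barbarino et al.~\cite{BEG} turned to individual eigenvalues, with $P=I$. For a real even generating function, they showed that the eigenvalues of $Y_nT$, suitably ordered, are those of $T$ with alternating signs. For non-symmetric $T$ they localized the moduli, but the signs were left undetermined. This raises two questions. Which spectra can a preconditioned flipped Toeplitz matrix have? And how are the signs and the gaps arranged in a typical spectrum?

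The first question has classical relatives. Landau \cite{La} proved that real symmetric Toeplitz matrices have arbitrary real spectra, and Delsarte and Genin \cite{DG} described their multiple eigenvalues. Megretskii, Peller and Treil \cite{MPT} characterized infinite self-adjoint Hankel matrices by conditions that include a balance between the multiplicities of $\lambda$ and $-\lambda$; see also G\'erard and Grellier \cite{GG}.

On the second question, the closest work is numerical and heuristic. Bogomolny \cite{Bo} observed that the gaps of Hermitian Toeplitz matrices with independent Gaussian entries are well described by the semi-Poisson density $4x\ee^{-2x}$. Bogomolny and Giraud \cite{BG} found other statistics, intermediate between those of Poisson and Wigner--Dyson, for Hankel and Toeplitz-plus-Hankel matrices, and proposed approximate formulas for them. The obstacle to exact formulas is that these classes are not invariant under conjugation.

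Our starting point is that invariance is restored when $P$ varies together with $T$. There is then a distinguished measure $\mm$ on the pairs $(T,P)$, given in Definition~\ref{def:m}, which can be computed in two systems of coordinates. This strategy is close to that of Bogomolny, Giraud and Schmit \cite{BGS}, who used action--angle coordinates for Lax matrices. We obtain the following results.
\begin{itemize}[nolistsep,leftmargin=*]
\item We characterize all spectra of $P^{-1}Y_nT$ with $T$ real Toeplitz and $P$ real positive definite Toeplitz. The only restriction is that the multiplicities of $\lambda$ and $-\lambda$ differ by at most two (Theorem~\ref{thm:spectra}).
\item We compute the spectral density of $\mm$ for every size, in the Hermitian block case and in the real and complex flipped cases (Theorem~\ref{thm:weyl}). The next three results concern probability measures built from $\mm$.
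\item For Hermitian block Toeplitz pairs with $r\times r$ blocks, and for every continuous positive weight on the spectral interval, the bulk limit is the determinantal process with kernel $K_r(x-y)$, where
\begin{equation}\label{Kr}
K_r(x)=\frac1{2\pi}\int_\RR\frac{\ee^{\ii\xi x}}{1+(\xi/c_r)^{2r}}\dd\xi,\qquad c_r=2r\sin\frac\pi{2r}
\end{equation}
(Theorem~\ref{thm:block}). Its compressibility is $1/(2r)$. It is the semi-Poisson process for $r=1$ and tends to the sine process as $r\to\infty$.
\item For real flipped pairs, we find the exact law of the signs given the moduli. In particular, if the eigenvalues are ordered by modulus, every second sign is an independent fair coin (Theorem~\ref{thm:signs}).
\item For complex flipped pairs, we find the exact law of the singular values and its local limit. The limiting gap density is $\frac94(x+3x^2+\frac32x^3)\ee^{-3x}$ (Theorem~\ref{thm:complex}).
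\end{itemize}
We make no claim about a fixed preconditioner, or about the ensembles with independent entries of \cite{Bo,BG}.

Section~\ref{prel} collects definitions and tools. The main results are stated and proved in Section~\ref{main}. Section~\ref{ex} works out some examples, and Section~\ref{conc} closes the paper.

\section{Preliminaries}\label{prel}

\subsection{Notation and terminology}
The field $\FF$ is $\RR$ or $\CC$, and $\beta=\dim_\RR\FF$. The letter $c$ denotes a positive normalizing constant, which may change from line to line. We write $u\wedge v=uv^T-vu^T$ and $\Delta(x)=\prod_{j<k}(x_k-x_j)$. For increasing vectors $x\in\RR^k$ and $y\in\RR^{k-1}$, the notation $y\prec x$ means that $x_j<y_j<x_{j+1}$ for all $j$. The vector $x^2$ consists of the squares $x_j^2$ in increasing order.

A vector $e$ is cyclic for a matrix $K$ if the vectors $K^je$ span the whole space. For normal $K$, this means that the eigenvalues are simple and no eigenvector is orthogonal to $e$. An isometry is a matrix $X$ with $X^*X=I$. A Haar isometry is a random isometry with the invariant distribution.

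\subsection{Preconditioned Toeplitz matrices}
Let $n\ge2$, $r\ge1$, $N=nr$ and $M=N-r$. We consider pairs $(T,P)$ of $N\times N$ block Toeplitz matrices over $\FF$ with $r\times r$ blocks, where $P$ is positive definite and has diagonal block $I_r$. We distinguish three classes, and attach to each pair an increasing vector $\lambda\in\RR^N$.
\begin{center}
\begin{tabular}{cccllc}
\toprule
Class & $\FF$ & $r$ & $T$ & Entries of $\lambda$ & $(a,b)$\\
\midrule
(H) & $\CC$ & any & Hermitian & eigenvalues of $P^{-1}T$ & $(2r,2r)$\\
(R) & $\RR$ & $1$ & arbitrary & eigenvalues of $P^{-1}Y_nT$ & $(2,1)$\\
(C) & $\CC$ & $1$ & arbitrary & squared singular values of $P^{-1/2}TP^{-1/2}$ & $(3,3)$\\
\bottomrule
\end{tabular}
\end{center}
Class (C) is the complex form of class (R). Indeed, $Y_nPY_n=P^T$, so the complex symmetric matrix $(P^{-1/2})^TY_nTP^{-1/2}$ equals $Y_nP^{-1/2}TP^{-1/2}$.

Let $T'$ and $P'$ be the leading $M\times M$ submatrices of $T$ and $P$. We denote by $\mu\in\RR^M$ the vector attached in the same way to $(T',P')$, with $Y_{n-1}$ in place of $Y_n$.

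\begin{definition}[\textbf{invariant measure}]\label{def:m}
In each class, with $(a,b)$ as in the table, we set
\[ {\rm d}\mm=\frac{{\rm d}T\dd P}{(\det P)^a(\det P')^b}, \]
where ${\rm d}T\dd P$ is the Lebesgue measure on the free real parameters of the pair.
\end{definition}

\subsection{Random compressions}
The next lemma is classical. See \cite{Fo,Hua} for item~1 and \cite{Ba,Ne} for item~2.

\begin{lemma}\label{lem:classical}\hfill
\begin{enumerate}[nolistsep,leftmargin=*]
\item Under the Lebesgue measure on self-adjoint matrices over $\FF$, the increasing eigenvalues $x$ have density $c\,\Delta(x)^\beta$. Under the Lebesgue measure on complex symmetric matrices, the increasing squared singular values $x$ have density $c\,\Delta(x)$.
\item Let $A\in\FF^{k\times k}$ be self-adjoint with distinct eigenvalues $x$, and let $X\in\FF^{k\times(k-1)}$ be a Haar isometry. The eigenvalues $y$ of $X^*AX$ have density
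\[ c\,\frac{\Delta(y)}{\Delta(x)^{\beta-1}}\prod_{i,j}|x_i-y_j|^{\beta/2-1},\qquad y\prec x, \]
where $c$ depends only on $k$ and $\beta$.
\end{enumerate}
\end{lemma}

For increasing $\lambda\in\RR^N$ and $\mu\in\RR^M$, let $V_r(\lambda,\mu)$ be the volume of the set of chains $\mu\prec\nu^{(r-1)}\prec\dots\prec\nu^{(1)}\prec\lambda$. For $r=1$, this is the indicator of $\mu\prec\lambda$.

\begin{lemma}\label{lem:spline}
For almost all $\lambda,\mu$, the number $V_r(\lambda,\mu)$ is the determinant of the $N\times N$ matrix with $j$th row
\begin{equation}\label{spline}
\Bigl[\,1,\ \lambda_j,\ \ldots,\ \frac{\lambda_j^{r-1}}{(r-1)!},\ \frac{(\lambda_j-\mu_1)_+^{r-1}}{(r-1)!},\ \ldots,\ \frac{(\lambda_j-\mu_M)_+^{r-1}}{(r-1)!}\,\Bigr],
\end{equation}
where $x_+^0$ is the indicator of $x>0$.
\end{lemma}
\begin{proof}
For $r=1$, the matrix is unit triangular if $\mu\prec\lambda$, and has two equal rows otherwise. The induction on $r$ follows from the identity $\int_{\nu\prec\lambda}\det[f_k(\nu_j)]\dd\nu=\det[1,F_k(\lambda_j)]$, where $F_k'=f_k$. This identity is obtained by subtracting consecutive rows.
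\end{proof}

\subsection{Measures on level sets}
Let $\Phi$ be a smooth map from a manifold with a smooth measure ${\rm d}u$ to a Euclidean space. On the set where $\Phi$ vanishes and is a submersion, $\delta(\Phi)\dd u$ denotes the quotient of ${\rm d}u$ by ${\rm d}\Phi$, which is a smooth measure. It transforms under changes of variables in the usual way, and $\delta(L\Phi)=|\det L|^{-1}\delta(\Phi)$ for invertible linear $L$. If $\Phi$ is already a submersion in some of the variables, these variables may be integrated first. We refer to this rule as Fubini's theorem.

\begin{lemma}\label{lem:slice}
Let a unimodular Lie group $G$ act on a manifold $\mathcal Z$ and preserve a smooth measure $\mathfrak M$. For $i=1,2$, let $\pi_i:\mathcal Z\to G/G_i$ be smooth and equivariant, with $G_i$ compact. Let $\mm_i$ be the measure on one fiber of $\pi_i$ obtained as the quotient of $\mathfrak M$ by a positive smooth measure on $G/G_i$. Then there is $c>0$ such that $\int\varphi\dd\mm_1=c\int\varphi\dd\mm_2$ for every $G$-invariant Borel function $\varphi\ge0$.
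\end{lemma}
\begin{proof}
Changing the measure on $G/G_i$ multiplies $\mm_i$ by a constant, so we take the invariant one. Then $\varphi$ has the same integral over all fibers of $\pi_i$. Choose $\chi_i\ge0$ on $G/G_i$ with $\int_G\chi_i(gy)\dd g=1$ for one, and hence for every, $y$. Up to a constant, $\int\varphi\dd\mm_1$ equals
\[ \int\varphi(z)\chi_1(\pi_1z)\dd\mathfrak M(z)=\iint\varphi(z)\chi_1(\pi_1z)\chi_2(g\pi_2z)\dd g\dd\mathfrak M(z). \]
The substitutions $z\mapsto g^{-1}z$ and $g\mapsto g^{-1}$ exchange the indices $1$ and $2$.
\end{proof}

\subsection{Determinantal point processes}\label{dpp}
A point process on $\RR$ is determinantal with kernel $K$ if its correlation functions are $\det[K(x_i,x_j)]$. If $f_1,\ldots,f_N$ are real and orthonormal, then $\det[f_l(x_j)]^2$ is a probability density on increasing vectors, and it defines the determinantal process with kernel $\sum_lf_l(x)f_l(y)$; see \cite{HKPV}. We use three further facts.
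\begin{itemize}[nolistsep,leftmargin=*]
\item If kernels converge in trace norm on every bounded interval, the processes converge in distribution, because their Laplace functionals are Fredholm determinants.
\item Positive trace class operators converge in trace norm if they converge weakly and their traces converge to the trace of the limit \cite{Si}.
\item Let $S$ be a random set that contains each $l\in\mathbb N$ independently with probability $p_l$, where $\sum p_l<\infty$. If $F$ is increasing under inclusion, then $\PP(F(S)>v\mid|S|=k)$ and $\PP(F(S)\ge v\mid|S|=k)$ are non-decreasing in $k$. This is Efron's theorem \cite{Ef}; the case of infinitely many $l$ follows by truncation.
\end{itemize}

\section{Main results: spectral laws for preconditioned Toeplitz matrices}\label{main}

We begin with the possible spectra. Approaching an inverse problem for Hankel matrices through a Lyapunov equation is an idea of \cite{MPT}. Here the unknown matrix is skew-symmetric and the right-hand side has rank two.

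\begin{theorem}\label{thm:spectra}
Let $\Lambda$ be a multiset of $n$ real numbers, and let $m(\lambda)$ be the multiplicity of $\lambda$ in $\Lambda$. The following are equivalent.
\begin{enumerate}[nolistsep,leftmargin=*]
\item $\Lambda$ is the spectrum of $P^{-1}Y_nT$ for a real Toeplitz matrix $T$ and a real symmetric positive definite Toeplitz matrix $P$.
\item $|m(\lambda)-m(-\lambda)|\le2$ for every $\lambda\in\RR$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1\implies2)$ Identify vectors with polynomials in $z$ of degree less than $n$, and regard $A=Y_nT$ and $P$ as bilinear forms. The value of $A$ depends only on the product of its arguments, and $P(zq,zy)=P(q,y)$. Hence, for $q,y$ of degree less than $n-1$,
\[ (A-\lambda P)\bigl((1+z)q,(1-z)y\bigr)=(A+\lambda P)\bigl((1-z)q,(1+z)y\bigr). \]
The elements of $\ker(A-\lambda P)$ of the form $(1+z)q$ form a space of dimension at least $m(\lambda)-1$. For each of them, $(A+\lambda P)(1-z)q$ annihilates the fixed hyperplane $\{(1+z)y\}$, so one more linear condition makes it zero. Thus $m(-\lambda)\ge m(\lambda)-2$.

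$(2\implies1)$ Call a real symmetric matrix $H$ admissible if there are a real skew-symmetric $K$ and vectors $e,u$ such that
\begin{equation}\label{lyap}
KH+HK=e\wedge u,\qquad e\mbox{ is cyclic for }K.
\end{equation}

{\em Step 1: an admissible $H$ is similar to some $P^{-1}Y_nT$.} Orthonormalizing $e,Ke,K^2e,\ldots$ makes $K$ tridiagonal with non-zero off-diagonal entries. The last vector $w$ of this basis is therefore cyclic, and $K^jw\perp e$ for $j\le n-2$. Set
\[ v_j=(I+K)^j(I-K)^{n-1-j}w\quad(0\le j\le n-1),\qquad x_j=(I+K)^j(I-K)^{n-2-j}w\quad(0\le j\le n-2). \]
The matrix $V=[v_0\,|\cdots|\,v_{n-1}]$ is invertible. Moreover, $x_j\perp e$, $v_j=(I-K)x_j$ and $v_{j+1}=(I+K)x_j$. It follows that
\[ v_{j+1}^Tv_{k+1}=v_j^Tv_k,\qquad v_{j+1}^THv_k-v_j^THv_{k+1}=-2x_j^T(KH+HK)x_k=0. \]
So $P=V^TV$ and $T=Y_nV^THV$ are Toeplitz, and $P^{-1}Y_nT=V^{-1}HV$.

{\em Step 2: if $H$ is admissible, so is $\tilde H=H\oplus{\rm diag}(\lambda,-\lambda)$ for every $\lambda\in\RR$.} Let $f,f'$ be the two new basis vectors. Choose a non-zero solution $(x,\gamma)$ of the underdetermined linear system $(H+\lambda I)x=\gamma u$, and set
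\[ \tilde K=K+\kappa\,f\wedge f'+\epsilon\,f\wedge x,\qquad\tilde e=e+\epsilon\gamma f. \]
Then $\tilde K\tilde H+\tilde H\tilde K=\tilde e\wedge u$. Since $e$ is cyclic, the rational function $g(z)=\gamma-e^T(zI-K)^{-1}x$ is not identically zero. Fix $\kappa>0$ such that $\ii\kappa$ is not an eigenvalue of $K$ and $g(\ii\kappa)\ne0$.

For small $\epsilon>0$, the eigenvalues of $\tilde K$ are simple, and the eigenvectors close to those of $K$ are not orthogonal to $\tilde e$. The other two eigenvalues $z$ are close to $\pm\ii\kappa$. If the corresponding eigenvector $y$ is normalized by $f^Ty=1$, its component in the old space is $-\epsilon(zI-K)^{-1}x$. Hence $\tilde e^Ty=\epsilon g(z)\ne0$, and $\tilde e$ is cyclic. The argument includes the case where $H$ is empty.

{\em Step 3: the unpaired part.} Remove pairs $\{\lambda,-\lambda\}$ from $\Lambda$, including pairs $\{0,0\}$, as long as possible. By Step~2, it is enough to treat what remains. Its multiplicities are at most two, and no two of its entries have sum zero. Sort it and deal its entries alternately into lists $\xi_1,\ldots,\xi_p$ and $\eta_1,\ldots,\eta_q$. Each list has distinct entries, and $p-q\in\{0,1\}$. For $\alpha\in\RR^p$ with non-zero entries, set
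\[ H={\rm diag}(\xi,\eta),\quad K=\begin{bmatrix}0&W\\-W^T&0\end{bmatrix},\quad W_{jk}=\frac{\alpha_j\epsilon^k}{\xi_j+\eta_k},\quad e=(\alpha,0),\quad u=(0,\epsilon,\ldots,\epsilon^q). \]
The equation in \eqref{lyap} holds. All minors of the Cauchy matrix $[1/(\xi_j+\eta_k)]$, bordered by a column of ones, are non-zero. So $W$ has rank $q$, and $e$ is cyclic for $K$ as soon as $\alpha$ is cyclic for $WW^T=\sum_k\epsilon^{2k}w_kw_k^T$, where $w_k=[\alpha_j/(\xi_j+\eta_k)]_j$.

As $\epsilon\to0$, the non-zero eigenvalues of $WW^T$ have the distinct orders $\epsilon^{2k}$, and their eigenvectors tend to the Gram--Schmidt orthonormalization of $w_1,\ldots,w_q$. The $k$th limit vector is orthogonal to $\alpha$ exactly when
\[ \det\bigl([w_1\,|\cdots|\,w_{k-1}\,|\,\alpha]^T[w_1\,|\cdots|\,w_k]\bigr)=0. \]
By the Cauchy--Binet formula, this determinant is a non-zero polynomial in $\alpha$. If $p=q+1$, the kernel vector of $WW^T$ is not orthogonal to $\alpha$ either, because $w_1,\ldots,w_q,\alpha$ are independent. We conclude by choosing $\alpha$ generic and then $\epsilon$ small.
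\end{proof}

\begin{remark}
The residual norms of MINRES depend only on the distinct eigenvalues and on the norms of the corresponding components of the initial residual. Every list of distinct numbers satisfies item~2. Hence every residual history that occurs for an invertible real symmetric system also occurs for a preconditioned flipped Toeplitz system of the same size. The theorem gives no bound on the condition number of $P$.
\end{remark}

The second main result is an integration formula for $\mm$. For its proof, we express the Toeplitz structure without coordinates. Let $\sharp$ denote the conjugate transpose in class (H) and the transpose in classes (R) and (C). Let $\mathcal A=\{A\in\FF^{N\times N}:A^\sharp=A\}$. For a pair $X=(X_0,X_1)$ of $N\times M$ matrices, for $A\in\mathcal A$ and for self-adjoint $P$, set
\[ \Psi(X,P)=X_0^*PX_0-X_1^*PX_1,\qquad
\Phi(X,A)=\begin{cases}X_0^*AX_0-X_1^*AX_1&\mbox{in class (H)},\\ X_0^TAX_1-X_1^TAX_0&\mbox{in classes (R), (C)}.\end{cases} \]
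The target of $\Psi$ is the space of self-adjoint matrices. The target of $\Phi$ is the space of Hermitian matrices in class (H), and of skew-symmetric matrices otherwise.

Let $E=(E_0,E_1)$ consist of the first $M$ and the last $M$ columns of $I_N$. Then $\Psi(E,P)=0$ says that $P$ is block Toeplitz. Likewise, $\Phi(E,A)=0$ says that $A=T$ in class (H), or $A=Y_nT$ in the other classes, with $T$ (block) Toeplitz.

The group $G={\rm GL}_N(\FF)\times{\rm GL}_M(\FF)$ acts on pairs by $X_i\mapsto gX_ih^{-1}$. We denote by $\mathcal O$ the orbit of $E$. We denote by $\mathcal S$ the manifold of pairs of isometries, with the law ${\rm d}\varsigma$ of two independent Haar isometries.

\begin{lemma}\label{lem:generic}\hfill
\begin{enumerate}[nolistsep,leftmargin=*]
\item The stabilizer of $E$ is $\{(I_n\otimes\gamma,I_{n-1}\otimes\gamma):\gamma\in{\rm GL}_r(\FF)\}$, and the complement of $\mathcal O$ is a proper algebraic set.
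\item For $X\in\mathcal O$, the linear maps $\Phi(X,\cdot)$ and $\Psi(X,\cdot)$ are onto.
\item On $\mathcal S\times\mathcal A$, we have $X\in\mathcal O$ almost everywhere with respect to $\delta(\Phi)\dd\varsigma\dd A$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $gE_i=E_ih$ for $i=0,1$, then $g$ is block Toeplitz, and its first and last block rows vanish off the diagonal. This gives the stabilizer. The orbit has dimension $N^2+M^2-r^2=2NM$, so over $\CC$ it is Zariski open. A real pair $X$ in the complex orbit lies in the real orbit, because the equations $gE_i=X_ih$ are linear and invertibility is a generic condition on their solutions.

2. The cokernel of $\Psi(X,\cdot)$, and that of $\Phi(X,\cdot)$ in class (H), can be identified with the self-adjoint $\Xi$ such that $X_0\Xi X_0^*=X_1\Xi X_1^*$. In the other classes, the cokernel of $\Phi(X,\cdot)$ consists of the skew-symmetric $\Xi$ such that $X_0\Xi X_1^T=X_1\Xi X_0^T$. Suppose that $X_0,X_1$ are injective, and let $U_X\subseteq\FF^M$ be the largest subspace with $X_0U_X=X_1U_X$. Comparing ranges shows that the range of $\Xi$ lies in $U_X$. Since $U_E=0$, item~2 follows.

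3. On the set where $U_X=0$, the map $\Phi(X,\cdot)$ is onto. There the claim follows from Fubini's theorem, since $\mathcal S\setminus\mathcal O$ is a proper analytic subset of the connected manifold $\mathcal S$.

Suppose that $\dim U_X=k\ge1$. On $U_X$ we have $X_0=X_1Z$, where $Z$ is a unitary (or orthogonal) map of $U_X$. Let $m_1,m_2,\ldots$ be the multiplicities of its complex eigenvalues. The cokernel equation becomes $Z\Xi Z^*=\Xi$ or $Z\Xi=\Xi Z^T$. So the cokernel of $\Phi(X,\cdot)$ has real dimension
\[ d_1=\sum m_i^2\ \mbox{ in class (H)},\qquad d_1=\frac\beta2\sum m_i(m_i-1)\ \mbox{ in classes (R), (C)}. \]
Let $d_2$ be the codimension, in the unitary or orthogonal group, of the matrices with the same multiplicities as $Z$. Over $\CC$, we have $d_2=\sum(m_i^2-1)$. Over $\RR$, we also record the multiplicities of $\pm1$. Then each of $\pm1$ contributes $m_i(m_i-1)/2$ to $d_2$, and each conjugate pair contributes $m_i^2-1$, so $d_2\ge d_1$.

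Let $d$ be the dimension of that group. For given $U$ and $Z$, the condition $X_0|_U=X_1Z$ has codimension $\beta k(N-k)+d$ in $\mathcal S$. The data $(U,Z)$ depend on $\beta k(M-k)+d-d_2$ parameters. Hence the pairs $X$ of the given type have codimension at least $\beta kr+d_2$, which exceeds $d_1$ in every class. The part of $\{\Phi=0\}$ above them is therefore a semialgebraic set of smaller dimension than the regular part, and it is null. There are finitely many types.
\end{proof}

\begin{theorem}\label{thm:weyl}
The image of $\mm$ under $(T,P)\mapsto(\lambda,\mu)$ has density $c\,W(\lambda,\mu)$ on pairs of increasing vectors, where $c$ depends only on $n$, $r$ and the class, and
\begin{align}
W&=V_r(\lambda,\mu)^2&&\mbox{in class {\rm(H)}},\label{WH}\\
W&=\Delta(\lambda)\Delta(\mu)\int_{k\prec\lambda^2,\ \mu^2\prec(0,k)}\frac{\Delta(k)\dd k}{\prod_{j,l}|\lambda_j^2-k_l|^{1/2}\prod_{j,l}|\mu_j^2-k_l|^{1/2}}&&\mbox{in class {\rm(R)}},\label{WR}\\
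W&=\int_{k\prec\lambda,\ \mu\prec(0,k)}\frac{{\rm d}k}{k_1\cdots k_{n-1}}\qquad(\lambda_1>0)&&\mbox{in class {\rm(C)}}.\label{WC}
\end{align}
\end{theorem}
\begin{proof}
{\em Step 1: an invariant measure.} Let $\mathcal Z$ be the set of triples $(X,A,P)$ with $X\in\mathcal O$, $A\in\mathcal A$, $P$ positive definite and $\Phi=\Psi=0$. It is a manifold by Lemma~\ref{lem:generic}, and $G$ acts on it by
\[ (X,A,P)\mapsto\bigl(gXh^{-1},\ (g^{-1})^\sharp Ag^{-1},\ (g^{-1})^*Pg^{-1}\bigr). \]
Let $Q=X_0^*PX_0$. Let $C=X_0^*AX_0$ in class (H), and $C=X_0^TAX_1$ otherwise. For $X=E$ we have $Q=P'$, and $C$ is $T'$ or $Y_{n-1}T'$. Thus $\lambda$ and $\mu$ extend to $G$-invariant functions on $\mathcal Z$: they describe the form $A$ in the inner product $P$, and the form $C$ in the inner product $Q$. Consider the measure
\[ {\rm d}\mathfrak M=(\det P)^{-a}(\det Q)^{-b}\,\delta(\Phi)\,\delta(\Psi)\dd X\dd A\dd P. \]
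Congruence by a $k\times k$ matrix $g$ has Jacobian $|\det g|^{2k}$ on Hermitian matrices, $|\det g|^{\beta(k+1)}$ on symmetric matrices and $|\det g|^{\beta(k-1)}$ on skew-symmetric matrices. So $(g,h)$ multiplies $\mathfrak M$ by $|\det g|^p|\det h|^q$, where
\begin{center}
\begin{tabular}{cll}
\toprule
Class & $p$ & $q$\\
\midrule
(H) & $4M-4N+2a$ & $-4N+4M+2b$\\
(R) & $2M-2(N+1)+2a$ & $-2N+(M-1)+(M+1)+2b$\\
(C) & $4M-2(N+1)-2N+2a$ & $-4N+2(M-1)+2M+2b$\\
\bottomrule
\end{tabular}
\end{center}
All six exponents vanish for our choice of $(a,b)$. Hence $\mathfrak M$ is invariant.

{\em Step 2: two slices.} For $X=gEh^{-1}$, let $F_X$ be the span of the first $r$ columns of $g$. By Lemma~\ref{lem:generic}, it depends only on $X$. Define
\[ \pi_1(X,A,P)=(X,\mbox{ the restriction of the form $P$ to }F_X),\qquad\pi_2(X,A,P)=(P,Q). \]
Both maps are equivariant. The group $G$ is unimodular and acts transitively on both targets, with compact stabilizers.

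The fiber of $\pi_1$ over $(E,I_r)$ is our set of pairs $(T,P)$. Its measure is $c\,\mm$, because $\Phi(E,\cdot)$ and $\Psi(E,\cdot)$ are fixed linear surjections. The fiber of $\pi_2$ over $(I,I)$ carries the measure
\[ \delta(X_0^*X_0-I)\,\delta(X_1^*X_1-I)\,\delta(\Phi)\dd X\dd A=c\,\delta(\Phi)\dd\varsigma\dd A, \]
restricted to $X\in\mathcal O$. By Lemma~\ref{lem:generic}, the restriction can be dropped. Lemma~\ref{lem:slice} now gives, for every Borel function $\varphi\ge0$,
\begin{equation}\label{two}
\int\varphi(\lambda,\mu)\dd\mm=c\int_{\mathcal S\times\mathcal A}\varphi(\lambda,\mu)\,\delta(\Phi)\dd\varsigma\dd A.
\end{equation}

We may restrict both sides to the following generic set. In class (H), all entries of $\lambda$ and $\mu$ are distinct. In the other classes, the numbers $|\mu_j|$ are distinct and non-zero. Indeed, these conditions fail on an analytic subset of the convex set of pairs $(T,P)$. This subset is proper, as is shown by $P=I$ and the block tridiagonal $T$ with $t_{\pm1}=I_r$ and $t_0={\rm diag}(5,10,\ldots,5r)$. So it is null on the left of \eqref{two}, and hence on the right.

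{\em Step 3: class {\rm(H)}.} Fix $A$ and let $C_i=X_i^*AX_i$. The map $X_i\mapsto C_i$, defined on isometries, is a submersion wherever $C_i$ and $A$ have no common eigenvalue. To see this, let a Hermitian $\Xi$ be orthogonal to the image of its differential. Then $\Xi C_i=C_i\Xi$ and $(I-X_iX_i^*)AX_i\Xi=0$. If $\Xi\ne0$, its range contains an eigenvector of $C_i$, which $X_i$ maps to an eigenvector of $A$ with the same eigenvalue.

By Lemma~\ref{lem:classical}(2), applied $r$ times, the eigenvalues of $C_i$ have density $c\,V_r(\lambda,\mu)\Delta(\mu)/\Delta(\lambda)$. The law of $C_i$ is invariant under unitary conjugation, so $C_i$ has the Lebesgue density
\[ p_A(C)=c\,\frac{V_r(\lambda,\mu)}{\Delta(\lambda)\Delta(\mu)}. \]
The matrices $C_0,C_1$ are independent and $\Phi=C_0-C_1$. By Fubini's theorem, the right-hand side of \eqref{two} equals $c\iint\varphi\,p_A(C)^2\dd C\dd A$. By Lemma~\ref{lem:classical}(1), the Vandermonde factors cancel, and we obtain \eqref{WH}.

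{\em Step 4: classes {\rm(R)} and {\rm(C)}.} Here $\Phi=C-C^T$. We first integrate over the orbit $X_1\mapsto X_1O$, with $O$ orthogonal or unitary. On this orbit, $CC^*=\sum_j\theta_j^2u_ju_j^*$ is fixed, with $u_j$ orthonormal and $0<\theta_1<\dots<\theta_M$. The symmetric matrices in the orbit are $C=\sum_jz_j\theta_ju_ju_j^T$, with $z_j\in\FF$ and $|z_j|=1$. After a unitary (or orthogonal) congruence, we may assume that the $u_j$ are the canonical basis vectors. The derivative of $\Phi_{jl}$ in a direction $K=-K^*$ is then
\[ z_j\theta_jK_{jl}+z_l\theta_l\overline{K_{jl}},\qquad j<l. \]
Over $\RR$, each choice of signs $z_j$ therefore has mass $c/\prod_{j<l}|\mu_j+\mu_l|$, where $\mu$ lists the numbers $z_j\theta_j$. Over $\CC$, the torus of phases has total mass $c/\Delta(\theta^2)$.

It remains to find the law of $\theta$ under $\varsigma$, for fixed $A$ with distinct non-zero singular values. Let $B=X_0^TA$, and let $k\in\RR^{n-1}$ list the eigenvalues of $BB^*$. The matrix $BB^*$ is a Haar compression of $AA^*$. The matrix $C^*C=X_1^*B^*BX_1$ is an independent Haar compression of $B^*B$, whose eigenvalues are $(0,k)$. We apply Lemma~\ref{lem:classical}(2) to both compressions. Over $\CC$, we have $\mu=\theta^2$, and the joint density of $(\lambda,k,\mu)$ is
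\[ c\,\Delta(\lambda)\cdot\frac{\Delta(k)}{\Delta(\lambda)}\cdot\frac{\Delta(\mu)}{\Delta(k)\prod_lk_l}\cdot\frac1{\Delta(\mu)}. \]
This is \eqref{WC}. Over $\RR$, the factor $\prod_j\theta_j^{-1}$ due to the eigenvalue $0$ of $B^*B$ cancels the Jacobian of $\theta\mapsto\theta^2$. The joint density is
\[ c\,\Delta(\lambda)\cdot\frac{\Delta(k)}{\prod_{j,l}|\lambda_j^2-k_l|^{1/2}}\cdot\frac{\Delta(\mu^2)}{\prod_{j,l}|\mu_j^2-k_l|^{1/2}}\cdot\frac1{\prod_{j<l}|\mu_j+\mu_l|}. \]
This is \eqref{WR}.
\end{proof}

The third main result identifies the local statistics in class (H). The limit depends on the block size, but not on the weight or on the point of observation.

\begin{theorem}\label{thm:block}
Fix $r\ge1$ and a continuous function $w:[0,1]\to(0,\infty)$. In class {\rm(H)}, draw $(T,P)$ from the probability measure proportional to $\prod_jw(\lambda_j)\dd\mm$ on the set where all $\lambda_j$ lie in $(0,1)$. Let
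\[ \rho(x)=\frac{w(x)^{1/(2r)}}{\int_0^1w(y)^{1/(2r)}\dd y}. \]
Then, for every $x_0\in(0,1)$, the point process $\{N\rho(x_0)(\lambda_j-x_0)\}_j$ converges in distribution, as $n\to\infty$, to the determinantal process with the kernel $K_r(x-y)$ of \eqref{Kr}.
\end{theorem}
\begin{proof}
{\em Step 1: the law for fixed $n$.} Consider the closed form $\int_0^1|f^{(r)}|^2$, with domain the Sobolev space $H^r(0,1)$, in $L^2(w\dd x)$. Let $f_1,f_2,\ldots$ be a real orthonormal basis of eigenfunctions, with eigenvalues
\[ 0=\omega_1=\dots=\omega_r<\omega_{r+1}\le\omega_{r+2}\le\cdots. \]
The functions $f_1,\ldots,f_r$ span the polynomials of degree less than $r$. The functions $g_l=\omega_l^{-1/2}f_l^{(r)}$, $l>r$, form an orthonormal basis of $L^2(0,1)$. By Taylor's formula,
\begin{equation}\label{taylor}
\int_0^1\frac{(x-y)_+^{r-1}}{(r-1)!}\,g_l(y)\dd y=\omega_l^{-1/2}f_l(x)+\mbox{a polynomial of degree less than }r.
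\end{equation}
The kernel on the left is square integrable, so $\sum_{l>r}\omega_l^{-1}<\infty$.

We expand the determinant \eqref{spline}, as a function of $\mu$, in the orthonormal basis of determinants $\det[g_l(\mu_k)]$. Its coefficients are obtained by applying \eqref{taylor} to each of the last $M$ columns. By Parseval's identity and \eqref{WH}, the density of $\lambda$ is proportional to
\begin{equation}\label{mixture}
\sum_S\ \prod_{l\in S,\ l>r}\omega_l^{-1}\ \cdot\ \bigl(\det[f_l(\lambda_j)]_{l\in S,\,j\le N}\bigr)^2\prod_jw(\lambda_j),
\end{equation}
where $S\supseteq\{1,\ldots,r\}$ and $|S|=N$.

For $t>0$, let $S$ contain each $l$ independently with probability $p_l(t)=1/(1+\omega_l/t)$. The law of $S$ given $|S|$ does not depend on $t$. Formula \eqref{mixture} says that $\lambda$ is obtained by conditioning on $|S|=N$ and then sampling the determinantal process with kernel
\[ L_S(x,y)=\sqrt{w(x)w(y)}\,\sum_{l\in S}f_l(x)f_l(y). \]

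{\em Step 2: the mean kernel before conditioning.} Take $t=(\tau N)^{2r}$ with $\tau>0$ fixed, and write $\PP_\tau,\EE_\tau$ accordingly. The sum $R(x,y)=\sum_lp_l(t)f_l(x)f_l(y)$ is the reproducing kernel of the form $\int w|f|^2+t^{-1}\int|f^{(r)}|^2$. Hence $R_N(u,v)=N^{-1}R(x_0+u/N,x_0+v/N)$ is the reproducing kernel of
\[ \int_{-Nx_0}^{N(1-x_0)}\Bigl(w(x_0+u/N)|f(u)|^2+\tau^{-2r}|f^{(r)}(u)|^2\Bigr)\dd u. \]
This form is equivalent to the squared $H^r$ norm, uniformly in $N$ and $x_0$. So $R_N$ is uniformly bounded, and the functions $R_N(\cdot,v)$ are bounded in $H^r$ and equicontinuous. Every local limit of $R_N(\cdot,v)$ lies in $H^r(\RR)$ and solves $w(x_0)f+(-1)^r\tau^{-2r}f^{(2r)}=\delta_v$, which determines it. With $w_0=w(x_0)^{1/(2r)}$, we obtain
\begin{equation}\label{mean}
\frac1N\,\EE_\tau L_S\Bigl(x_0+\frac uN,x_0+\frac vN\Bigr)\to L^\tau(u,v)=\frac1{2\pi}\int_\RR\frac{\ee^{\ii\xi(u-v)}\dd\xi}{1+(\xi/(\tau w_0))^{2r}}
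\end{equation}
locally uniformly. The diagonal value of $L^\tau$ is $\tau w_0/c_r$. Integrating in $x_0$ and using dominated convergence gives
\[ \frac{\EE_\tau|S|}N\to\frac\tau{\tau_0},\qquad\tau_0=\frac{c_r}{\int_0^1w^{1/(2r)}}. \]
The variance of $|S|$ is at most its mean, so $|S|/N\to\tau/\tau_0$ in $\PP_\tau$-probability.

{\em Step 3: concentration.} Fix a bounded interval $J$, and let $\tilde L_S$ be the operator on $L^2(J)$ with kernel $N^{-1}L_S(x_0+u/N,x_0+v/N)$. Let $D$ be the identity or an orthogonal projection of rank one. Then
\[ F(S)={\rm tr}(D\tilde L_S)=\sum_{l\in S}\alpha_l,\qquad0\le\alpha_l\le1, \]
where the $\alpha_l$ depend on $N$ but not on $\tau$. By \eqref{mean}, for every $\tau>0$,
\[ \sum_l\frac{\alpha_l}{1+\omega_l/(\tau N)^{2r}}\to F_\tau={\rm tr}(DL^\tau)=\int_\RR\frac{h(\xi)\dd\xi}{1+(\xi/(\tau w_0))^{2r}}, \]
with a bounded $h\ge0$ that does not depend on $\tau$. By the continuity theorem for Stieltjes transforms, the measures $\sum_l\alpha_l\delta_{\omega_l/N^{2r}}$ converge vaguely on $[0,\infty)$ to a measure without atoms. Therefore $\max\{\alpha_l:\omega_l\le st\}\to0$ for each fixed $s>1$. For $\omega_l>st$, we have $p_l(t)\le2p_l(st)/s$. It follows that
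\[ \limsup_{n\to\infty}{\rm Var}_\tau F\le\limsup_{n\to\infty}\sum_lp_l(t)\alpha_l^2\le\frac2s\,F_{\tau s^{1/(2r)}}=O\bigl(s^{1/(2r)-1}\bigr). \]
Letting $s\to\infty$, we conclude that $F\to F_\tau$ in $\PP_\tau$-probability.

{\em Step 4: conditioning.} Let $\tau>\tau_0$ and $v>F_\tau$. By Efron's theorem,
\[ \PP(F>v\mid|S|=N)\le\frac{\PP_\tau(F>v)}{\PP_\tau(|S|\ge N)}\to0. \]
The same argument with $\tau<\tau_0$ bounds $F$ from below. Since $F_\tau$ is continuous in $\tau$, we have $F\to F_{\tau_0}$ in probability, conditionally on $|S|=N$.

We apply this to the identity and to a countable dense set of projections $D$. By Section~\ref{dpp}, $\tilde L_S\to L^{\tau_0}$ in trace norm, in probability. So $\{N(\lambda_j-x_0)\}_j$ converges to the determinantal process with kernel $L^{\tau_0}$. Finally, $\tau_0w_0=c_r\rho(x_0)$, so $L^{\tau_0}(u,v)=\rho(x_0)K_r(\rho(x_0)(u-v))$.
\end{proof}

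\begin{remark}
The function $K_r$ is known in statistics as the equivalent kernel of spline smoothing \cite{Sil}, and point processes related to splines occur as flat limits in \cite{BTUA}. The representation of determinantal processes by independent Bernoulli variables is due to \cite{HKPV}. A different determinantal family of intermediate statistics was introduced in \cite{MNS}.
\end{remark}

The fourth main result is the counterpart, for typical non-symmetric $T$, of the alternating sign relationship of \cite{BEG}. The summation over signs at the end of its proof is the one used for the Gaussian orthogonal ensemble (GOE) in \cite{BL}.

\begin{theorem}\label{thm:signs}
In class {\rm(R)}, the set where $\|P^{-1/2}TP^{-1/2}\|_2<1$ has finite measure. Draw $(T,P)$ from the normalized restriction of $\mm$ to this set, and write the eigenvalues of $P^{-1}Y_nT$ as $\epsilon_j\sigma_j$, with $0<\sigma_1<\dots<\sigma_n$ and $\epsilon_j=\pm1$. Then the following properties hold.
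\begin{enumerate}[nolistsep,leftmargin=*]
\item Given $\sigma$, the probability of the sign vector $\epsilon$ is proportional to $\prod_{j<l}|\epsilon_j\sigma_j-\epsilon_l\sigma_l|$, exactly as for the GOE.
\item The signs $\epsilon_1,\epsilon_3,\epsilon_5,\ldots$ are independent, uniformly distributed, and independent of $\sigma$. The same holds for $\epsilon_2,\epsilon_4,\epsilon_6,\ldots$. In particular, $\ell$ given consecutive signs alternate with probability at most $2^{1-\lceil\ell/2\rceil}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set in question is $\{\max_j|\lambda_j|<1\}$, because $Y_n$ commutes with $P$. Including the factor $\Delta(\lambda)\Delta(\mu)$, the integrand in \eqref{WR} equals $\Gamma(\lambda,k)\Gamma(\mu,k)$, where
\[ \Gamma(x,k)^2=\prod_{j<l}\Bigl|\frac{x_j-x_l}{x_j+x_l}\Bigr|\cdot\frac{\Delta(x^2)\Delta(k)}{\prod_{j,l}|x_j^2-k_l|}. \]
By Schur's identity, the first factor is the modulus of the Pfaffian of $[(x_j-x_l)/(x_j+x_l)]$, where a zero is appended to $x$ if its length is odd. The second factor is the modulus of the Cauchy determinant $\det[1/(x_j^2-k_l)]$, bordered by a column of ones if $x=\lambda$.

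We expand both, put $k_l=\kappa_l^2$, and use $|x_j^2-\kappa_l^2|\ge\kappa_l\bigl||x_j|-\kappa_l\bigr|$. The resulting factors $\kappa_l^{-1}$ cancel against ${\rm d}k_l=2\kappa_l\dd\kappa_l$. The density is thus bounded by a constant times a finite sum of products of factors $|y-y'|^{-1/2}$. Each product runs over the edges of a simple graph of maximum degree two, whose vertices are the variables $|\lambda_j|,|\mu_j|,\kappa_l\in(0,1)$. Its components are paths and cycles of length at least three. Their integrals are finite, because $\int_0^1|y-z|^{-1/2}|z-y'|^{-1/2}\dd z=O(1+|\log|y-y'||)$. This proves that the measure is finite.

1. In \eqref{WR}, the signs of the $\lambda_j$ enter only through $\Delta(\lambda)$.

2. For $j<l$, the sign of $\epsilon_l\sigma_l-\epsilon_j\sigma_j$ is $\epsilon_l$. So the weight in item~1 equals
\[ \Delta(\epsilon_1\sigma_1,\ldots,\epsilon_n\sigma_n)\prod_{l\ {\rm even}}\epsilon_l. \]
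Every monomial of $\Delta$ has exactly $\lfloor n/2\rfloor$ odd exponents. Hence $\EE(\prod_{j\in J}\epsilon_j\mid\sigma)=0$ unless $J$ contains equally many even and odd indices. In particular, it vanishes for every non-empty $J$ whose elements have the same parity. This proves independence and uniformity. If $\ell$ consecutive signs alternate, then $\lceil\ell/2\rceil$ of these independent signs coincide.
\end{proof}

The last main result describes the complex flipped case completely.

\begin{theorem}\label{thm:complex}
In class {\rm(C)}, the set where $\|P^{-1/2}TP^{-1/2}\|_2<1$ has finite measure. Draw $(T,P)$ from the normalized restriction of $\mm$ to this set, and let $\sigma_1<\dots<\sigma_n$ be the singular values of $P^{-1/2}TP^{-1/2}$. Then the following properties hold.
\begin{enumerate}[nolistsep,leftmargin=*]
\item Let $B_j\sim{\rm Beta}(2j,3)$ for $j\le n-2$, $B_{n-1}\sim{\rm Beta}(2n-2,2)$, and $U_j$ uniform on $(0,1)$, all independent. Set $k_0=0$, $k_n=1$ and $k_j=B_jB_{j+1}\cdots B_{n-1}$. Then $(\sigma_j^2)_j$ has the law of $\bigl(k_{j-1}+U_j(k_j-k_{j-1})\bigr)_j$.
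\item Let $j\to\infty$ and $n-j\to\infty$. Then, in the sense of finite-dimensional distributions,
\[ \Bigl(\frac{4j}3\log\frac{\sigma_{j+i+1}}{\sigma_{j+i}}\Bigr)_{i\in\mathbb Z}\to\Bigl(\frac{(1-U_i)G_i+U_{i+1}G_{i+1}}3\Bigr)_{i\in\mathbb Z}, \]
where the $G_i$ have density $x^2\ee^{-x}/2$, the $U_i$ are uniform on $(0,1)$, and all are independent. Each limiting gap has mean one and density $\frac94\bigl(x+3x^2+\frac32x^3\bigr)\ee^{-3x}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. We regard $k$ in \eqref{WC} as a random vector. Given $k$, the numbers $\lambda_j=\sigma_j^2$ and $\mu_j$ are independent and uniform on $(k_{j-1},k_j)$. So the density of $k$ is proportional to
\[ \prod_{j=1}^n(k_j-k_{j-1})\prod_{j=1}^{n-1}\frac{k_j-k_{j-1}}{k_j}, \]
which is bounded. In the variables $B_j=k_j/k_{j+1}$, we have $\prod_{j=1}^{n-1}k_j=\prod_jB_j^j$ and ${\rm d}k=\prod_j(k_j/B_j)\dd B$. The density becomes
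\[ B_{n-1}^{2n-3}(1-B_{n-1})\prod_{j=1}^{n-2}B_j^{2j-1}(1-B_j)^2. \]

2. For fixed $i$, the independent variables $2j(1-B_{j+i-1})$ converge in distribution to the $G_i$. By item~1, $2j\log(\sigma_{j+i+1}^2/\sigma_{j+i}^2)$ converges to $(1-U_i)G_i+U_{i+1}G_{i+1}$, jointly in $i$. The two summands are independent with density $(1+y)\ee^{-y}/2$. Their sum has density $(y+y^2+y^3/6)\ee^{-y}/4$, and we substitute $y=3x$.
\end{proof}

\section{Examples}\label{ex}
The examples in this section are exact calculations.

\begin{example}
We check \eqref{WH} directly for $r=1$ and $n=2$. Let $p$ and $t$ be the subdiagonal entries of $P$ and $T$. The diagonal entry of $T$ is $\mu$. Write $t-\mu p=q\ee^{\ii\theta}$ with $q>0$, $p=(p_1+\ii p_2)\ee^{\ii\theta}$ and $h=(1-p_2^2)^{1/2}$. Solving $\det(T-\lambda P)=0$ gives
\[ \lambda_2-\mu=\frac q{h+p_1},\qquad\mu-\lambda_1=\frac q{h-p_1},\qquad\Bigl|\frac{\partial(\lambda_1,\lambda_2)}{\partial(q,p_1)}\Bigr|=\frac{2hq}{(1-|p|^2)^2}. \]
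Hence ${\rm d}\mm={\rm d}\lambda_1\dd\lambda_2\dd\mu\dd\theta\dd p_2/(2h)$. After integration in $\theta$ and $p_2$, the density is constant on $\{\lambda_1<\mu<\lambda_2\}$.
\end{example}

\begin{example}
Let $r=1$ and $w=1$ in Theorem~\ref{thm:block}. By \eqref{WH}, the numbers $\lambda_1<\mu_1<\lambda_2<\dots<\lambda_n$ are the order statistics of $2n-1$ independent uniform variables. The eigenvalues are every second one of them, which gives the semi-Poisson gap density $4x\ee^{-2x}$ in the limit. The first two kernels and the limiting one are
\[ K_1(x)=\ee^{-2|x|},\qquad K_2(x)=\ee^{-2|x|}(\cos2x+\sin2|x|),\qquad\lim_{r\to\infty}K_r(x)=\frac{\sin\pi x}{\pi x}. \]
So the pair correlation $1-K_r(x)^2$ vanishes linearly at $0$ for $r=1$ and quadratically for $r=2$. The compressibility is the variance of the number of points per unit length in a long interval. It equals
\[ 1-\int_\RR K_r(x)^2\dd x=1-\frac{\int_\RR(1+\xi^{2r})^{-2}\dd\xi}{\int_\RR(1+\xi^{2r})^{-1}\dd\xi}=\frac1{2r}. \]
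The values $1/2$ and $1/4$ are those proposed in \cite{BG} for complex Toeplitz and complex Toeplitz-plus-Hankel matrices with independent entries.
\end{example}

\begin{example}
In the limit of Theorem~\ref{thm:complex}, consider the distance between two points with $k$ points between them. It is a mixture of gamma variables of rate $3$ and shapes $3k+2$, $3k+3$, $3k+4$, with weights $\frac14,\frac12,\frac14$. Its density therefore vanishes at $0$ like $x^{3k+1}$. This is the exponent that \cite{BG} obtained by a parameter count for real Hankel and real Toeplitz-plus-Hankel matrices. In our ensemble, however, the law is not a single gamma distribution.
\end{example}

\section{Conclusions}\label{conc}
Letting the Toeplitz preconditioner vary makes two spectral problems for flipped Toeplitz matrices exactly solvable. The possible spectra are described by one balance condition (Theorem~\ref{thm:spectra}). Under the invariant measure $\mm$, the joint spectral density is explicit (Theorem~\ref{thm:weyl}). It yields the law of the signs in the real flipped case, and the local statistics in the complex flipped and Hermitian block cases (Theorems~\ref{thm:block}--\ref{thm:complex}).

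Two questions are left open here. We have not computed the local limit of the moduli in class (R), for which \eqref{WR} gives the density at every size. We also have not determined whether the same local laws hold for $P=I$ and independent entries.

\end{document}
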